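# A Refutation of Approximately Low-Rank Language Models: The Sharp Bound for Hilberg Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dębowski proved that stationary finite-state processes over a finite alphabet are not perigraphic, since their algorithmic mutual information has the Hilberg exponent $\beta_K=0$. We extend this theorem to an inequality for all stationary processes over a finite alphabet. Let $\varepsilon(k)$ be the $\ell_1$ distance between the joint distribution of the past and the future and the matrices of rank at most $k$. We show that the expected algorithmic mutual information between adjacent blocks of length $n$ is $O\big((k^2+n\varepsilon(k))\log^2 n\big)$ for $k\le n$. Hence $\varepsilon(k)=O(k^{-a})$ implies $\beta_K\le 2/(2+a)$. Oracle processes attain this exponent. Moreover, a nonincreasing upper bound on $\varepsilon(k)$ excludes perigraphic processes if and only if it decays faster than every power. As an application, any discrete variable that separates the past from the future has infinite Rényi entropy of all positive orders below $\beta_K/(2-\beta_K)$, and this threshold is optimal. The refutation also covers stationary recurrent networks with an arbitrary bounded update map and Gaussian state noise.

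**Keywords:** statistical language modeling; Hilberg's hypothesis; algorithmic mutual information; perigraphic processes; Hankel matrix; universal coding

## 1. Introduction

This article determines how close to a finite-dimensional model a stationary process over a finite alphabet can be while it conveys algorithmically random facts at a power-law rate. We first recall the background of this question (Section 1.1) and then describe our answer (Section 1.2).

### 1.1. Historical and Conceptual Context

Hilberg's hypothesis, in its relaxed form, says that the mutual information between adjacent blocks of text grows like a power of their length [1,2]. Dębowski proposed a semantic reason for this growth. A process is perigraphic if the number of bits of a fixed algorithmically random sequence that can be read from a text grows like a power of the text length [3]. The main result of [1] is that no stationary finite-state process over a finite alphabet is perigraphic, even when its parameters are uncomputable. The same article constructs perigraphic processes with countably many hidden states, called Oracle processes.

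These two results leave a wide gap. A model may have infinitely many states of which only a few are frequent, or its state may be a noisy real vector. The theorem of [1] does not say whether such a model can be perigraphic.

Bounds for Shannon information do not fill the gap. Such bounds are known in terms of the tail of the hidden state distribution [4] and in terms of the size of the state of a neural model [5]. However, the hidden state of an Oracle process has finite entropy, so its Shannon mutual information is bounded although the process is perigraphic. What has to be controlled is the cost of describing the distribution itself. For hidden Markov processes with $k$ states over a fixed alphabet, the minimax value of this cost is of order $k^2\log n$ for large $n$; see Han, Jiang, and Wu [6]. Scaling laws for models with a bounded entropy of parameters were derived in [7]. In both cases, a bound on the size of the whole model is assumed.

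We assume only that the dependence across a single cut in the text has approximately low rank. Exact low rank is a classical generalization of the finite-state property [8]. The obstacle in the approximate case is that approximations made at successive cuts are hard to combine in the $\ell_1$ norm. Guth Jarkovský, Molnár, Schuch, and Cirac [9] combine rank-$k$ approximations of error $\varepsilon$ into a matrix product on $n$ sites with error $(2k+1)^{\log n+1}\varepsilon$. This is too large when $\varepsilon$ decays like a power of $k$. Liu and Moitra [10] avoid the compounding of errors by projections in relative entropy and efficiently learn distributions of exactly low rank from conditional queries. The size of their representation is polynomial in the text length, whereas we need a sublinear size.

### 1.2. Aims and Organization of the Article

Let $\varepsilon(k)$ be the error of the best rank-$k$ approximation across a cut, and let $\alpha\in[0,\infty]$ be the exponent of its decay. Our main result, Theorem 5, states that every stationary process over a finite alphabet satisfies

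$$\beta_K\le\frac{2}{2+\alpha}.$$

We assume no hidden Markov presentation, ergodicity, or computability. The theorem of [1] follows from the special case in which $\varepsilon(k)=0$ for some $k$. The inequality is optimal for every value of $\alpha$. To our knowledge, it is new also for hidden Markov processes with countably many states.

The central step is a description of the process that takes $O(k^2\log(2k)\log n)$ bits and whose error grows only linearly with the block length, with no factor depending on $k$. Like Liu and Moitra [10], we store an $\ell_1$ sketch of a few vectors and let the decoder solve an optimization problem. A linear program that couples successive positions also appears in the work of Golowich, Liu, and Shetty [11] on matrices of logits. Our decoder minimizes one $\ell_1$ defect over the whole tree of texts at once. For this reason, a sketch that is accurate up to a factor of two suffices.

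Section 2 defines the quantity $\varepsilon(k)$, and Section 3 recalls the Hilberg exponents. Section 4 contains the main theorem. Section 5 applies it to hidden states of perigraphic processes, and Section 6 shows its optimality. Sections 7 and 8 contain the discussion and the conclusions. The proofs are collected in Appendix A.

## 2. Some Classes of Processes

Throughout, $(X_i)_{i\in\mathbb Z}$ is a stationary process over a finite alphabet $\mathbb X$ of size $D\ge2$. We write $X_j^k:=X_j\ldots X_k$ and $p(w):=P(X_1^{|w|}=w)$. The empty string is $\lambda$, logarithms are binary, $x_+:=\max\{x,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm.

The process is **hidden Markov** if it is obtained by passing a homogeneous Markov chain $(Y_i)$ over a countable set $\mathbb Y$ through a memoryless channel. It is **finite-state** if $\mathbb Y$ can be chosen finite. The matrix $(p(uv))_{u,v\in\mathbb X^n}$ is the **Hankel matrix** of order $n$. For a hidden Markov process,

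$$p(uv)=\sum_{y\in\mathbb Y}P(X_1^n=u,\,Y_{n+1}=y)\,P(X_{n+1}^{2n}=v\mid Y_{n+1}=y),$$

so all Hankel matrices have rank at most $|\mathbb Y|$. We measure how far a process is from this property.

**Definition 1** (width). *The **widths** of a stationary process are*

$$\varepsilon_n(k):=\min_{\operatorname{rank}A\le k}\ \sum_{u,v\in\mathbb X^n}|p(uv)-A(u,v)|,\qquad \varepsilon(k):=\sup_n\varepsilon_n(k),\tag{1}$$

*where $A$ ranges over real matrices. The **width exponent** is*

$$\alpha:=\liminf_{k\to\infty}\frac{\log(1/\varepsilon(k))}{\log k}\in[0,\infty].\tag{2}$$

The widths do not exceed $1$ and do not increase with $k$. The matrix $A$ may have negative entries and need not come from any process. We obtain three nested classes: finite-state processes, **finite-rank processes**, for which $\varepsilon(k)=0$ for some $k$, and processes with $\alpha=\infty$.

## 3. Hilberg's Hypothesis

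Let $H$ and $I$ denote the Shannon entropy and mutual information. Let $K$ be the prefix Kolmogorov complexity, and let $J(u;v):=K(u)+K(v)-K(u,v)$ be the **algorithmic mutual information** [12]. Following [1], we use the **Hilberg exponents**

$$\operatorname*{hilb}_{n\to\infty}s(n):=\limsup_{n\to\infty}\frac{\log\max\{1,s(n)\}}{\log n},$$

$$\beta_K:=\operatorname*{hilb}_{n\to\infty}\mathbf E\,J(X_{-n+1}^0;X_1^n),\qquad \gamma_K:=\operatorname*{hilb}_{n\to\infty}J(X_{-n+1}^0;X_1^n).$$

The process satisfies the **Hilberg condition** if $\gamma_K>0$ almost surely.

A **knowledge extractor** is a computable function $g:\mathbb N\times\mathbb X^*\to\{0,1,2\}$. For a Martin-Löf random binary sequence $z=(z_k)_{k\in\mathbb N}$, whose bits are called facts, we put

$$U_n^{g,z}:=\min\{k\ge1:g(k,X_1^n)\ne z_k\},\qquad \beta^+_{g,z}:=\operatorname*{hilb}_{n\to\infty}\mathbf E\,U_n^{g,z}.$$

The process is **perigraphic** if $\beta^+_{g,z}>0$ for some such $g$ and $z$.

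**Theorem 1** (Dębowski [1], inequalities (25) and (53) and Theorem 6). *For a stationary process over a finite alphabet, $\gamma_K\le\beta_K$ almost surely, and $\beta^+_{g,z}\le\beta_K\le1$ for all $g$ and $z$ as above. If the process is finite-state, then $\beta_K=0$.*

We use the first assertion and strengthen the second.

## 4. Approximately Low-Rank Processes

In this section, $n\ge2$ and $1\le k\le n$. The letter $C$ denotes constants that depend only on $D$ and on the universal computer. We abbreviate

$$\bar\varepsilon:=\varepsilon_n(k)+n^{-2}.$$

A rank-$k$ approximation of the Hankel matrix has exponentially many free parameters. The first theorem shows that, by stationarity, about $k^2$ numbers suffice.

**Theorem 2.** *There is an algorithm with the following property. For every stationary process over $\mathbb X$ and all $n,k$, there is a binary string $\xi$ of length at most $Ck^2\log(2k)\log n$ from which the algorithm computes $n$ and rational numbers $q(w)$, $1\le|w|\le n$, such that*

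$$\sum_{w\in\mathbb X^m}|q(w)-p(w)|\le5m\bar\varepsilon\quad\text{for all }1\le m\le n.\tag{3}$$

Bound (3) is informative only for blocks shorter than $1/\bar\varepsilon$, and even then $q$ may vanish on some possible blocks. We will therefore split every block on which $q$ is too small. The price of a split is the **pointwise mutual information**

$$\iota(u;v):=\log\frac{p(uv)}{p(u)p(v)},$$

which is controlled by the same width.

**Theorem 3.** *Let $L:=\log(2kn^2)$. For a stationary process over $\mathbb X$ and $1\le s,t\le n$,*

$$\mathbf E\big(\iota(X_1^s;X_{s+1}^{s+t})-L\big)_+\le3\bar\varepsilon\,(t\log D+2\log n).\tag{4}$$

We mix over the possible splits in the manner of partition tree weighting [13]. This turns approximation in the $\ell_1$ norm into a bound for the code length.

**Theorem 4.** *For a stationary process over $\mathbb X$,*

$$\mathbf E\,K(X_1^n)-H(X_1^n)\le C\big[k^2\log(2k)\log n+n\varepsilon_n(k)\log^2n\big].\tag{5}$$

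The main result follows from Theorems 3 and 4.

**Theorem 5.** *For every stationary process over a finite alphabet, all $n\ge2$, and all $1\le k\le n$,*

$$\mathbf E\,J(X_{-n+1}^0;X_1^n)\le C\big[k^2\log(2k)\log n+n\varepsilon_n(k)\log^2n\big].\tag{6}$$

*Consequently,*

$$\beta_K\le\frac{2}{2+\alpha}.\tag{7}$$

*In particular, a process with $\alpha=\infty$ is not perigraphic and does not satisfy the Hilberg condition.*

For finite-rank processes, and hence for finite-state ones, (6) gives $\mathbf E\,J(X_{-n+1}^0;X_1^n)=O(\log n)$.

## 5. Hidden States of Perigraphic Processes

We call a random variable $Y$ **separating** if $X_{-\infty}^0$ and $X_1^\infty$ are conditionally independent given $Y$. The state $Y_1$ of a stationary hidden Markov presentation is an example. In general, a separating variable need not belong to any Markov chain that generates the process.

**Theorem 6.** *Consider a stationary process over a finite alphabet.*

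*(i) Let $Y$ be a discrete separating variable with distribution $\pi$. Then $\varepsilon(k)\le P(Y\notin B)$ for every set $B$ of at most $k$ values. If $\sum_y\pi(y)^\eta<\infty$ for some $\eta\in(0,1)$, then*

$$\beta_K\le\frac{2\eta}{1+\eta}.\tag{8}$$

*(ii) Let $Y=Z+\zeta$ be a separating variable in $\mathbb R^d$, where all moments of $Z$ are finite and $\zeta$ is a nondegenerate Gaussian vector independent of $(Z,X_{-\infty}^0)$. Then $\beta_K=0$.*

*(iii) Let $\rho$ be a density operator on a separable Hilbert space with $\operatorname{tr}\rho^\eta<\infty$ for all $\eta>0$. Suppose that for every $n$ we have $p(uv)=\operatorname{tr}(\rho_uM_v)$ for $u,v\in\mathbb X^n$, where the positive semidefinite operators $\rho_u$ sum to $\rho$ and the positive semidefinite operators $M_v$ sum to the identity. Then $\beta_K=0$.*

The hypothesis of (8) says that $Y$ has finite **Rényi entropy** of order $\eta$. A finite number of states corresponds to order zero. By part (i) and Theorem 1, if a process conveys facts with exponent $\beta^+_{g,z}=\beta>0$, then every discrete separating variable satisfies

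$$\sum_y\pi(y)^\eta=\infty\quad\text{for all }0<\eta<\frac{\beta}{2-\beta}.\tag{9}$$

In this sense, Zipf's law for facts forces a Zipfian tail of the hidden states.

Part (ii) covers the stationary regime of a **noisy recurrent network**

$$Y_{i+1}=F(Y_i,X_i)+\zeta_i,$$

where $X_i$ is drawn from a distribution that depends on $Y_i$ and $\zeta_i$ is fresh Gaussian noise. The update map $F$ may be any bounded measurable function, so the model can have infinitely many uncomputable parameters. This parallels the limitations of noisy analog networks as language recognizers found by Maass and Orponen [14]. The noise cannot be omitted, because the whole past of any process can be stored in one bounded real number. Part (iii) covers stationary generators with a quantum memory whose spectrum decays faster than every power.

## 6. Oracle Processes and Optimality

Let $y$ be a random binary string with $\mathbf E|y|<\infty$, and let $b:\{0,1\}^*\to\{0,1\}$ be a function. A **block process** is the stationary concatenation of independent copies of the block $y\,2\,b(y)$. Its alphabet is $\{0,1,2\}$.

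A generator of this process need not remember the whole word $y$. It can remember the first half, then draw the second half together with the final bit, and forget the first half. The same device gives small nondeterministic automata for finite languages [15].

**Theorem 7.** *A block process is ergodic and hidden Markov. It has a stationary presentation with state distribution $\pi$ and with sets of states $\mathbb Y_0\subset\mathbb Y_1\subset\cdots$ that exhaust $\mathbb Y$, such that $|\mathbb Y_j|\le2^{j+3}$ and*

$$\varepsilon(2^{j+3})\le\pi(\mathbb Y\setminus\mathbb Y_j)\le\mathbf E(|y|-2j)_+.\tag{10}$$

For $\theta\in(0,1)$, the **Oracle($\theta$) process** of [1] is the block process in which a word $y$ has probability $(1-\theta)(\theta/2)^{|y|}$ and $b(y)=z_{\phi(y)}$. Here $z$ is Martin-Löf random and $\phi(y)$ is the number with binary expansion $1y$. By Theorem 9 of [1], a suitable extractor $g$ yields

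$$\beta^+_{g,z}=\beta_K=\beta:=\frac{1}{1-\log\theta}.\tag{11}$$

These processes turn out to be extremal.

**Theorem 8.** *For $\theta\in(0,1)$, the Oracle($\theta$) process has $\alpha=2(1-\beta)/\beta$, so (7) is an equality. It has a stationary hidden Markov presentation with $\sum_y\pi(y)^\eta<\infty$ for all $\eta>\beta/(2-\beta)$, so the threshold in (9) is optimal.*

Inequality (7) is optimal also for irregular rates of decay, including those with exponent zero.

**Theorem 9.** *Let $r:\mathbb N\to(0,1]$ be nonincreasing with*

$$a:=\liminf_{k\to\infty}\frac{\log(1/r(k))}{\log k}<\infty.$$

*There is a block process such that $\varepsilon(k)\le r(k)$ for all $k\ge8$ and $\beta^+_{g,z}=\beta_K=2/(2+a)$ for some knowledge extractor $g$ and Martin-Löf random $z$.*

Theorems 5 and 9 give a dichotomy for nonincreasing rates $r$. The condition $\varepsilon(k)=O(r(k))$ excludes stationary perigraphic processes over finite alphabets if and only if $r$ decays faster than every power of $k$.

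## 7. Discussion

### 7.1. What Rank Does a Model of Language Need?

Suppose that a stationary source over a finite alphabet satisfies $\mathbf E\,J(X_{-n+1}^0;X_1^n)\ge cn^\beta$ for all large $n$, where $c>0$ and $\beta\in(0,1)$. Apply (6) with $n=\lceil(C'k^2\log^2k)^{1/\beta}\rceil$ and a large constant $C'$. For large $k$, the first term in (6) is at most $cn^\beta/2$, and so

$$\varepsilon(k)\ge c'\,k^{-2(1-\beta)/\beta}(\log k)^{-2/\beta}$$

for some $c'>0$. For instance, $\beta=0.8$ would force an error of at least $k^{-1/2}$, up to logarithmic factors. This conclusion is conditional. We do not establish the hypothesis for natural language.

### 7.2. Can the Alphabet Be Infinite?

It cannot without further assumptions. The IID Santa Fe processes with a random sequence of facts are perigraphic [1,3], and their Hankel matrices have rank one.

### 7.3. What Remains Open?

We have shown that the exponent is optimal, but we make no such claim for the logarithmic factors in (6). Our code is computable, but it relies on exhaustive search. We also do not know whether (6) remains true when the $\ell_1$ distance in (1) is replaced by the squared Hellinger distance to entrywise nonnegative matrices of rank at most $k$.

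## 8. Conclusions

For stationary processes over a finite alphabet, the semantic argument of [1] does not require finitely many states or finitely many parameters. It applies whenever low-rank approximations across one cut converge faster than every power of the rank. When they converge with exponent $\alpha$, facts can accumulate with exponent at most $2/(2+\alpha)$, and this value is attained.

## Appendix A. Proofs

We use two published results on normed spaces.

- **Auerbach's lemma** [16] (Proposition 1.c.3). Every $k$-dimensional normed space has a basis of unit vectors $e_1,\ldots,e_k$ such that $\max_j|c_j|$ is at most the norm of $\sum_jc_je_j$ for all $c\in\mathbb R^k$.
- **Talagrand's theorem** [17]. There is an absolute constant $C_0$ with the following property. For every subspace $V$ of an $\ell_1$ space with $\dim V\le j$, there are $N\le C_0j\log(2j)$ and a linear map $B:V\to\mathbb R^N$ such that $\|f\|\le\|Bf\|\le2\|f\|$ for all $f\in V$.

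The following notation is shared by the proofs of Theorems 2–4. Fix $n$ and $k$, put $\varepsilon:=\varepsilon_n(k)$, and let $A$ attain the minimum in (1). Let $W\subset\mathbb R^{\mathbb X^n}$ be a $k$-dimensional subspace that contains the rows of $A$. Take an Auerbach basis of $W$ and put $Gc:=\sum_jc_je_j$. Then

$$\max_j|c_j|\le\|Gc\|\le\|c\|.\tag{A1}$$

For $|w|=t\le n$, define the vectors $p_w\in\mathbb R^{\mathbb X^n}$ and $a_w\in W$ by

$$p_w(v):=p(wv),\qquad a_w(v):=\sum_{u\in\mathbb X^{n-t}}A(uw,v).$$

We have $\|p_w\|=p(w)$. Stationarity gives $p(wv)=\sum_{u\in\mathbb X^{n-t}}p(uwv)$, and hence

$$\sum_{|w|=t}\|p_w-a_w\|\le\varepsilon,\qquad\sum_{|w|=t}\|a_w\|\le1+\varepsilon\le2\qquad(0\le t\le n).\tag{A2}$$

For $j\ge1$ and $x\in\mathbb X$, define $T_x,S:\mathbb R^{\mathbb X^j}\to\mathbb R^{\mathbb X^{j-1}}$ by $(T_xf)(v):=f(xv)$ and $(Sf)(v):=\sum_{x'}f(vx')$. Then

$$\sum_x\|T_xf\|=\|f\|,\qquad\|Sf\|\le\|f\|,\qquad T_xp_w=Sp_{wx}\quad(|w|<n).\tag{A3}$$

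For $f\in\mathbb R^{\mathbb X^n}$, the number $S^nf$ is the sum of the entries of $f$.

**Proof of Theorem 2.** *Step 1: the defect controls the error.* Let $1\le m\le n$. For a family $f=(f_w)_{|w|\le m}$ of vectors in $\mathbb R^{\mathbb X^n}$, define its defect as

$$\Delta(f):=\sum_{|w|<m}\sum_x\|T_xf_w-Sf_{wx}\|.$$

We claim that

$$\sum_{|w|=m}|S^nf_w-p(w)|\le\|f_\lambda-p_\lambda\|+\Delta(f).\tag{A4}$$

For $0\le t\le m$, define $F_t\in\mathbb R^{\mathbb X^m}$ by $F_t(wv):=(S^{n-m+t}f_w)(v)$, where $|w|=t$ and $|v|=m-t$. If $|w|=t<m$ and $|v|=m-t-1$, then

$$F_t(wxv)-F_{t+1}(wxv)=\big(S^{n-m+t}(T_xf_w-Sf_{wx})\big)(v).$$

Since $S$ is a contraction, summation gives $\|F_0-F_m\|\le\Delta(f)$. Moreover, $F_m(w)=S^nf_w$ and $F_0=S^{n-m}f_\lambda$, while the restriction of $p$ to $\mathbb X^m$ is $S^{n-m}p_\lambda$. This proves (A4).

*Step 2: the description.* For each $x$, the vectors $T_xGc-SGc'$ with $c,c'\in\mathbb R^k$ form a space of dimension at most $2k$. By Talagrand's theorem, there are $N\times2k$ matrices $B_x$, with a common $N$ satisfying $1\le N\le Ck\log(2k)$, such that

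$$\|T_xGc-SGc'\|\le\|B_x(c,c')\|\le2\|T_xGc-SGc'\|.\tag{A5}$$

Substituting the standard basis vectors shows that the entries of $B_x$ lie in $[-2,2]$. Put $\tau_j:=S^ne_j\in[-1,1]$ and

$$\delta:=\frac1{3DNkn^2}.$$

Let $\tilde B_x$ and $\tilde\tau$ be obtained by rounding the entries of $B_x$ and $\tau$ toward zero to multiples of $\delta$. Let $c_w^*$ be obtained by rounding the entries of $G^{-1}a_w$ toward zero to multiples of $\delta D^{-|w|}$. By (A1) and (A2), for each $t\le n$,

$$\sum_{|w|=t}\|c_w^*\|\le2k,\qquad\sum_{|w|=t}\|Gc_w^*-p_w\|\le\varepsilon':=\varepsilon+k\delta.\tag{A6}$$

The string $\xi$ encodes $n$, $k$, $N$, the matrices $\tilde B_x$, and the two vectors $\tilde\tau$ and $c_\lambda^*$. These matrices and vectors have $2kND+2k$ entries, each a multiple of $\delta$ in $[-2,2]$. Since $k\le n$, an entry takes at most $C\log n$ bits. Thus $\xi$ has the required length.

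*Step 3: the algorithm.* Fix $m$. Call a family $c=(c_w)_{|w|\le m}$ of vectors in $\mathbb R^k$ admissible if it meets three conditions:

- $c_\lambda=c_\lambda^*$;
- the entries of each $c_w$ are multiples of $\delta D^{-|w|}$;
- $\sum_{|w|=t}\|c_w\|\le2k$ for all $t\le m$.

There are finitely many admissible families, they can be listed from $\xi$, and $c^*$ is one of them. The algorithm finds the first admissible family $\hat c$ that minimizes the rational number

$$\tilde\Delta(c):=\sum_{|w|<m}\sum_x\|\tilde B_x(c_w,c_{wx})\|.$$

It outputs the scalar products $q(w):=\tilde\tau\cdot\hat c_w$ for $|w|=m$. This is done separately for each $m\le n$.

*Step 4: the error.* For an admissible $c$, replacing $\tilde B_x$ by $B_x$ changes $\tilde\Delta(c)$ by at most

$$N\delta\sum_{|w|<m}\sum_x\big(\|c_w\|+\|c_{wx}\|\big)\le2(D+1)Nkm\delta\le mn^{-2}.$$

Writing $Gc$ for the family $(Gc_w)$, we obtain from (A5) that

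$$\Delta(Gc)-mn^{-2}\le\tilde\Delta(c)\le2\Delta(Gc)+mn^{-2}.\tag{A7}$$

By the last identity in (A3),

$$T_xGc_w^*-SGc_{wx}^*=T_x(Gc_w^*-p_w)-S(Gc_{wx}^*-p_{wx}).$$

Hence (A3) and (A6) give $\Delta(Gc^*)\le2m\varepsilon'$. Since $\tilde\Delta(\hat c)\le\tilde\Delta(c^*)$, inequality (A7) yields

$$\Delta(G\hat c)\le4m\varepsilon'+2mn^{-2}.$$

We also have $\|G\hat c_\lambda-p_\lambda\|\le\varepsilon'$ and $\sum_{|w|=m}|q(w)-S^nG\hat c_w|\le2k\delta$. Applying (A4) and $k\delta\le n^{-2}/6$, we conclude that

$$\sum_{|w|=m}|q(w)-p(w)|\le5m\varepsilon'+2mn^{-2}+2k\delta\le5m\varepsilon+7mk\delta+2mn^{-2}\le5m\bar\varepsilon.\qquad\square$$

**Proof of Theorem 3.** Let $\mu:=2S^{n-t}\sum_j|e_j|$, where the absolute values are taken entrywise. This is a nonnegative function on $\mathbb X^t$ with total mass $2k$. We claim that, for each $u\in\mathbb X^s$,

$$\sum_{v\in\mathbb X^t:\ p(uv)>2p(u)\mu(v)}p(uv)\le2\|p_u-a_u\|.\tag{A8}$$

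This is immediate if $\|p_u-a_u\|\ge p(u)$. Otherwise $\|a_u\|\le2p(u)$, and (A1) gives $|(S^{n-t}a_u)(v)|\le p(u)\mu(v)$. Every $v$ in the sum then satisfies

$$p(uv)\le2\big|\big(S^{n-t}(p_u-a_u)\big)(v)\big|,$$

and (A8) follows because $S$ is a contraction.

Now let $(u,v):=(X_1^s,X_{s+1}^{s+t})$ be random. By (A8) and (A2), the event $p(uv)>2p(u)\mu(v)$ has probability at most $2\varepsilon$. The event $\mu(v)>kn^2p(v)$ has probability at most $2n^{-2}$. Outside these events, $\iota(u;v)\le L$. Therefore

$$P(\iota(u;v)>L)\le2\bar\varepsilon.$$

Since $p(uv)\le p(u)$ and $\log x\le x$, we also have

$$\iota(u;v)\le\log\frac1{p(v)}\le\log(n^2D^t)+\frac1{n^2D^tp(v)}.$$

Finally, $\mathbf E[1/p(v)]\le D^t$. Hence the left-hand side of (4) is at most $2\bar\varepsilon\log(n^2D^t)+n^{-2}\le3\bar\varepsilon\log(n^2D^t)$. $\square$

**Proof of Theorem 4.** Take $\xi$ and $q$ from Theorem 2. For $w\in\mathbb X^m$, put $Q(w):=|q(w)|/2$ if $\sum_{w'\in\mathbb X^m}|q(w')|\le2$, and $Q(w):=0$ otherwise. Thus $Q$ has mass at most $1$ on $\mathbb X^m$. Call $w$ bad if $Q(w)<p(w)/4$. Then

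$$P(X_1^m\text{ is bad})\le10m\bar\varepsilon.\tag{A9}$$

Indeed, this is trivial if $5m\bar\varepsilon\ge1$. Otherwise (3) shows that $Q=|q|/2$ on $\mathbb X^m$. A bad $w$ then satisfies $p(w)\le2|p(w)-q(w)|$, and (3) gives (A9).

Define $R(x):=1/D$ for single symbols. For $2\le|w|\le n$, write $w=uv$ with $|u|=\lceil|w|/2\rceil$ and define

$$R(w):=\tfrac12Q(w)+\tfrac12R(u)R(v).$$

By induction, $R$ is positive and rational and has mass at most $1$ on each $\mathbb X^m$. It is computable from $\xi$. Shannon–Fano coding gives $K(w)\le2|\xi|-\log R(w)+C$ for $w\in\mathbb X^n$. With $\ell(w):=\log(p(w)/R(w))$, we obtain

$$\mathbf E\,K(X_1^n)-H(X_1^n)\le2|\xi|+\mathbf E\,\ell(X_1^n)+C.\tag{A10}$$

Consider strings of positive probability and put $C_1:=3+\log D$. If $w$ is a single symbol or is not bad, then $\ell(w)\le C_1$. For every $w=uv$ split as above,

$$\ell(w)\le1+\iota(u;v)+\ell(u)+\ell(v).$$

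Repeated halving of $w$ produces a binary tree of substrings, whose shape depends only on $|w|$. Induction on this tree gives

$$\ell(w)\le C_1+\sum_{w'=u'v'}\mathbf 1\{w'\text{ is bad}\}\big(C_1+1+\iota(u';v')_+\big),\tag{A11}$$

where the sum runs over the internal nodes. In the induction step, we use $\ell(w)\le C_1$ if the root is not bad, and we split it if it is bad.

Take $w=X_1^n$. We have $\iota_+\le L+(\iota-L)_+$. By stationarity, (A9), and Theorem 3, a node of length $m$ contributes to the expectation of (A11) at most

$$10m\bar\varepsilon\,(C_1+1+L)+3\bar\varepsilon\,(m\log D+2\log n)\le Cm\bar\varepsilon\log n.$$

The lengths of the internal nodes sum to at most $n\lceil\log n\rceil$. Hence

$$\mathbf E\,\ell(X_1^n)\le C_1+Cn\bar\varepsilon\log^2n.$$

Since $n^{-1}\log^2n$ is bounded, substitution into (A10) gives (5). $\square$

**Proof of Theorem 5.** The Kraft inequality gives $\mathbf E\,K(X_{-n+1}^0,X_1^n)\ge H(X_{-n+1}^n)$. By stationarity,

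$$\mathbf E\,J(X_{-n+1}^0;X_1^n)\le2\big[\mathbf E\,K(X_1^n)-H(X_1^n)\big]+I(X_{-n+1}^0;X_1^n).$$

Theorem 3 with $s=t=n$ bounds the last term by $C(\log n+n\varepsilon_n(k))$. Together with Theorem 4, this proves (6).

If $\alpha=0$, then (7) reduces to $\beta_K\le1$. Otherwise, let $0<a<\alpha$. Then $\varepsilon(k)\le k^{-a}$ for all large $k$. Taking $k=\lceil n^{1/(2+a)}\rceil$ in (6) gives

$$\mathbf E\,J(X_{-n+1}^0;X_1^n)=O\big(n^{2/(2+a)}\log^2n\big).$$

Letting $a\to\alpha$ proves (7). The last assertion follows from Theorem 1. $\square$

**Proof of Theorem 6.** For a separating variable $Y$, let $\varphi_y\in\mathbb R^{\mathbb X^n}$ be the conditional distribution of $X_1^n$ given $Y=y$. Then

$$p(uv)=\mathbf E\big[\mathbf 1\{X_{-n+1}^0=u\}\,\varphi_Y(v)\big].\tag{A12}$$

Suppose that a bounded measurable map $y\mapsto\psi_y$ takes values in a subspace of dimension at most $k$. Replacing $\varphi$ by $\psi$ in (A12) defines a matrix of rank at most $k$, so

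$$\varepsilon_n(k)\le\mathbf E\|\varphi_Y-\psi_Y\|.\tag{A13}$$

(i) The choice $\psi_y:=\mathbf 1\{y\in B\}\varphi_y$ gives the first claim. Let $\pi_1\ge\pi_2\ge\cdots$ be the sorted probabilities, and let $M:=\sum_j\pi_j^\eta$. Then $\pi_j\le(M/j)^{1/\eta}$, whence

$$\varepsilon(k)\le\sum_{j>k}\pi_j=O(k^{1-1/\eta}).\tag{A14}$$

Thus $\alpha\ge1/\eta-1$, and (7) gives (8).

(ii) Let $\nu$ be the density of $\zeta$, and put $\bar\varphi_x:=\int\varphi_y\,\nu(y-x)\,dy$ for $x\in\mathbb R^d$. By the independence of $\zeta$, formula (A12) holds with $\bar\varphi_Z$ in place of $\varphi_Y$. Hence (A13) holds with $\bar\varphi_Z-\psi_Z$. The $\ell_1$ norm of any partial derivative of $x\mapsto\bar\varphi_x$ is at most the $L^1$ norm of the same derivative of $\nu$. This bound is finite and depends on neither $x$ nor $n$.

Fix an integer $s\ge1$. For an integer $M\ge1$, divide $[-M,M]^d$ into $(2M^2)^d$ cubes of side $1/M$. On each cube, let $\psi$ be the Taylor polynomial of $\bar\varphi$ of degree $s-1$ at the center. Put $\psi:=0$ outside $[-M,M]^d$. The values of $\psi$ lie in the span of at most $(2sM^2)^d$ Taylor coefficients. Taylor's theorem and Markov's inequality give

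$$\varepsilon\big((2sM^2)^d\big)\le O(M^{-s})+P\big(Z\notin[-M,M]^d\big)=O(M^{-s}).$$

By monotonicity of the widths, $\alpha\ge s/(2d)$. Since $s$ is arbitrary, $\alpha=\infty$.

(iii) Let $\Pi$ be the projection onto $j$ leading eigenvectors of $\rho$, or the identity if the dimension is smaller than $j$. Hermitian operators on its range form a real space of dimension at most $j^2$. Hence the matrix $\operatorname{tr}(\Pi\rho_u\Pi M_v)$ has rank at most $j^2$. We bound its error by a standard truncation estimate, cf. [9]. Write

$$\rho_u-\Pi\rho_u\Pi=(1-\Pi)\rho_u+\Pi\rho_u(1-\Pi).$$

By the Cauchy–Schwarz inequality for the Hilbert–Schmidt norm, each summand has trace norm at most $\big(\operatorname{tr}\rho_u\cdot\operatorname{tr}[(1-\Pi)\rho_u]\big)^{1/2}$. For a Hermitian trace-class operator $O$, the sum $\sum_v|\operatorname{tr}(OM_v)|$ is at most the trace norm of $O$. Summing over $u$ and using Cauchy–Schwarz again, we get

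$$\varepsilon(j^2)\le2\big(\operatorname{tr}[(1-\Pi)\rho]\big)^{1/2}.$$

The tail estimate in (A14), applied to the eigenvalues of $\rho$ for every $\eta\in(0,1)$, shows that $\alpha=\infty$. $\square$

**Proof of Theorem 7.** In each block, write $y=uv$ with $|u|=\lfloor|y|/2\rfloor$. At a position inside $u$, let the state be $(\mathrm{pre},u')$, where $u'$ is the prefix of the block that ends at this position. At any other position, let it be $(\mathrm{suf},w)$, where $w$ is the suffix of the block that starts at this position. The current symbol is a function of the state.

A state of the first kind determines all earlier states of its block. A state of the second kind determines all later states of its block. Since the blocks are independent and identically distributed, the states form a homogeneous Markov chain. On the set $\mathbb Y$ of states that can occur, this chain is irreducible. It is positive recurrent because $\mathbf E|y|<\infty$. Its stationary version is therefore ergodic, and the stationary probability of a set of states equals the expected number of its visits per block divided by $\mathbf E|y|+2$.

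Let $\mathbb Y_j$ consist of the states $(\mathrm{pre},u')$ with $|u'|\le j$, the states $(\mathrm{suf},v'2x)$ with $|v'|\le j$, and the states $(\mathrm{suf},x)$, where $x\in\{0,1\}$. Then

$$|\mathbb Y_j|\le(2^{j+1}-2)+2(2^{j+1}-1)+2\le2^{j+3}.$$

The number of positions of a block whose states lie outside $\mathbb Y_j$ is

$$(|u|-j)_++(|v|-j)_+=(|y|-2j)_+,$$

where the equality holds because $|v|-|u|\in\{0,1\}$. This proves the second inequality in (10). The first one follows from Theorem 6(i). $\square$

**Proof of Theorem 8.** Put $a:=-2\log\theta=2(1-\beta)/\beta$. Since $P(|y|\ge l)=\theta^l$, we have

$$\mathbf E(|y|-2j)_+=\frac{\theta^{2j+1}}{1-\theta}=O(2^{-aj}).$$

By (10) and monotonicity of the widths, $\alpha\ge a$. Conversely, (7) and (11) give $\beta\le2/(2+\alpha)$, that is, $\alpha\le a$.

For the presentation from Theorem 7 and $\eta\in(0,1)$, Hölder's inequality shows that the sum of $\pi(\cdot)^\eta$ over $\mathbb Y_{j+1}\setminus\mathbb Y_j$ is at most

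$$|\mathbb Y_{j+1}|^{1-\eta}\,\pi(\mathbb Y\setminus\mathbb Y_j)^\eta=O\big(2^{j(1-\eta-a\eta)}\big).$$

These bounds are summable over $j$ when $\eta>1/(1+a)=\beta/(2-\beta)$. The case $\eta\ge1$ is trivial. $\square$

**Proof of Theorem 9.** Since $r$ is nonincreasing, the lower limit that defines $a$ does not change when $k$ is restricted to powers of two. We can thus choose integers $j_1<j_2<\cdots$ such that $j_i\ge i^2$ and

$$\lim_{i\to\infty}\frac{\log(1/r(2^{j_i+3}))}{j_i}=a.$$

Put

$$\kappa_i:=\frac{2^{-i}\,r(2^{j_i+3})}{2j_i}.$$

This sequence decreases and its sum is at most $1/2$. With probability $\kappa_i$, let $y$ be uniform on $\{0,1\}^{2j_i}$. With the remaining probability, let $y$ be empty. Then $\mathbf E|y|\le1$. Order the possible words by length and then lexicographically. Fix a Martin-Löf random sequence $z$, and put $b(y):=z_l$ for the $l$-th possible word.

Let $2^{j+3}\le k<2^{j+4}$ with $j\ge0$. By (10), the resulting block process satisfies

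$$\varepsilon(k)\le\sum_{i:\ j_i>j}2j_i\kappa_i\le r(2^{j+4})\le r(k).$$

Hence $\alpha\ge a$, and Theorem 5 gives $\beta_K\le2/(2+a)$.

Define $g(l,w)$ as follows. List, by length and then lexicographically, the distinct binary words $y$ such that $w$ contains a substring $2xy2x'$ with $x,x'\in\{0,1\}$. If the list has fewer than $l$ words, return $2$. Otherwise, return the bit $x'$ from the first such substring for the $l$-th word. This function is computable. In a text generated by the process, the part $y2x'$ of each such substring is a complete block. Therefore, if all possible words of length at most $2j_i$ appear on the list for $X_1^n$, then $U_n^{g,z}\ge4^{j_i}$.

There are fewer than $2\cdot4^{j_i}$ such words, and each has probability at least $\kappa_i4^{-j_i}$. Let $m_i:=\lceil4j_i4^{j_i}/\kappa_i\rceil$. The probability that $m_i$ independent blocks miss one of these words is at most

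$$2\cdot4^{j_i}\exp(-4j_i)<\tfrac14.$$

The mean block length is at most $3$. By the law of large numbers, with probability tending to one, the text $X_1^{4m_i}$ contains its first complete block and the next $m_i$ blocks. These $m_i$ blocks are independent, and each of them is preceded in the text by a string $2x$. Consequently,

$$\mathbf E\,U_{4m_i}^{g,z}\ge\tfrac12\,4^{j_i}$$

for all large $i$. Since $i=o(j_i)$, we have $\log(4m_i)=(2+a+o(1))j_i$. Thus $\beta^+_{g,z}\ge2/(2+a)$, and the inequality $\beta^+_{g,z}\le\beta_K$ from Theorem 1 completes the proof. $\square$
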